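\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\y{\mathbf{y}}
\def\Pos{\mathcal{P}}
\def\U{\mathcal{U}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Sum-of-squares densities for inverse moment problems:\\ degree bounds and optimal recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a density $u\geq0$ from its moments up to order $d$. Henrion, Lasserre and Mevissen gave polynomial estimates that converge to $u$ in $L^2$, with no rate, and that are guaranteed either to be nonnegative or to reproduce the moments. We obtain both properties, with error bounds, from one semidefinite program: among the sums of squares of degree at most $2r$ with the given moments, take the one of least $L^2$ norm. On a box, and for every $u$, we determine the least feasible $r$ up to logarithmic factors in $d$, and we bound the error. If $u$ is Lipschitz and positive on an unknown convex or $C^2$ domain and jumps to zero outside, the program is feasible for $r\geq Cd^2$ and its error is $O(1/d)$. Every polynomial of degree $d$ then has error at least $cd^{-1/2}$. Our exponents are optimal: no nonnegative polynomial of degree $o(d^2)$ has the given moments, and no method based on these moments has worst-case error $o(1/d)$, even if it knows the domain.
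\end{abstract}

\section{Introduction}

In shape reconstruction and in moment methods for differential equations, a density $u$ on a compact set $\Omega\subset\R^n$ is often accessible only through its moments up to some order $d$. An estimate of $u$ should be nonnegative, consistent with these moments, and close to $u$. A classical choice is the nonnegative function of least $L^2$ norm with the given moments \cite{goodrich,hauck}. It converges in norm \cite{borwein}, but it is only the positive part of a polynomial, and computing it requires integration over sets that depend on the unknowns.

Henrion, Lasserre and Mevissen \cite{hlm} proposed polynomial estimates that need only linear algebra or semidefinite programming (SDP). Their main result is that the polynomial of degree $d$ closest to $u$ in $L^2$ converges to $u$, and that this remains true when a certificate of nonnegativity is imposed.

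{\bf Motivation.} This result has three limitations. The unconstrained estimate can be negative, while the certified one need not have the right moments. The authors observe that a fixed number of moments can be restored by raising the degree, but they give no degree bound. Next, no rate of convergence is proved. Finally, for the discontinuous densities of shape reconstruction, no polynomial of degree $d$ has an error of smaller order than $d^{-1/2}$.

\subsection*{Contribution}

We separate the order $d$ of the data from the degree of the estimate. Let $u_{d,r}$ be the sum of squares (SOS) of degree at most $2r$ that has least $L^2$ norm among those matching \emph{all} moments up to order $d$. Write $E_d(u)$ for the error of the unconstrained estimate, which is the most accurate of those in \cite{hlm}.

(a) We first treat arbitrary densities in $L^2$. The estimate $u_{d,r}$ exists for large $r$, and its error is at most $E_d(u)+o(1)$ as $r\to\infty$. On a box, Theorem \ref{thm-box} gives a quantitative version. The least feasible $r$ lies between $c\,m_d/\log d$ and $C\,m_d\log d$, where $m_d$ is a Markov constant of the moment vector, and beyond an explicit threshold
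\[
\|u-u_{d,r}\|\leq 2E_d(u)+C\,(m_d\log d)^{1+n/2}\,r^{-1}\|u\|.
\]
The constants depend only on $n$. We also show that the relaxed semidefinite estimate of \cite{hlm} always has error at most $CE_d(u)$ on a box.

SOS densities under moment constraints are used in \cite{kkp}, and density properties of truncated SOS polynomials are proved in \cite{henrion}. Cai, Lin and Lin \cite{cai} obtain rates for trigonometric polynomials that are nonnegative on a grid and preserve a fixed list of moments, with constants depending on that list. The recent sharp degree bounds of \cite{blomenhofer,zhao} concern a different question, the certification of a given positive polynomial. We know of no earlier two-sided degree bound for exact matching as $d$ grows. Our proof inverts a positive polynomial kernel, an idea taken from \cite{fang,laurent}, but measures the inverse relative to the given moments. The lower bound rests on an inequality of Erd\'elyi and Szabados \cite{es}.

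(b) We then treat densities that are Lipschitz and positive on an unknown Lipschitz domain $S\subset\Omega$ and vanish elsewhere. The program is feasible for $r\geq Cd^2$. If $S$ satisfies a uniform exterior ball condition, as convex and $C^2$ domains do, then
\[
\|u-u_{d,r}\|\leq C/d
\]
(Theorem \ref{thm-jump}). From the same data, this doubles the best exponent available to the estimates of \cite{hlm}. It also gives almost uniform convergence of the whole sequence. For nonconvex polyhedra, such as the letters E and F reconstructed in \cite{hlm}, the bound is $C\sqrt{\log d}/d$.

Among related results, Christoffel--Darboux estimates converge with rates on compact subsets of the interior of the support \cite{bhv}. Exact recovery is possible for algebraic domains with densities of a parametric form \cite{lp}, and Prony-type methods resolve jumps in one variable from Fourier data \cite{batenkov}. Our bound is global, holds in every dimension, and uses no parametric model.

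(c) The exponents in (b) cannot be improved (Theorem \ref{thm-lower}). The rate $1/d$ is minimax optimal among all methods. Degree of order $d^2$ is necessary both for a polynomial to reach this rate and for a nonnegative polynomial to match the moments.

\subsection*{Outline of the paper}

Section \ref{sec-prelim} fixes the setting and constructs some localized polynomials. Section \ref{sec-match} defines the estimate and proves the results in (a). Section \ref{sec-jump} proves those in (b) and (c).

\section{Notation, definitions and preliminaries}\label{sec-prelim}

\subsection{Notation and definitions}

We write $\R[x]_d$ for the polynomials of degree at most $d$ in $x=(x_1,\ldots,x_n)$, and $\Pos_d$ for those among them that are nonnegative on $\Omega$. The cone of SOS polynomials is $\Sigma[x]$, and $\Sigma[x]_r$ is the closed cone of those of degree at most $2r$. The norm and inner product of $L^2(\Omega,\lambda)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The orthogonal projection onto $\R[x]_d$ is $\Pi_d$, and $E_d(f):=\|f-\Pi_df\|$. Open balls are written $B(x,t)$, and $t_+:=\max(t,0)$.

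The positive constants $c,C$ may change from line to line, and never depend on $d$ or $r$. The classical inequalities of Chebyshev, Markov, Bernstein, Nikolskii and Jackson can be found in \cite{dl}, and the facts on Legendre polynomials in \cite{szego}.

\subsection{Problem statement}

Let $\lambda$ be a known finite measure on a compact set $\Omega\subset\R^n$. We assume that the zero set of every nonzero polynomial is $\lambda$-null, as is the case for absolutely continuous measures. The unknown $u\in L^2(\Omega,\lambda)$ is nonnegative and nonzero. The data are the moments $\y=(\langle x^\alpha,u\rangle)_{|\alpha|\leq d}$, or equivalently the functional
\[
L_\y(f):=\langle f,u\rangle,\qquad f\in\R[x]_d.
\]
A function $p$ \emph{matches} $\y$ if $\langle f,p\rangle=L_\y(f)$ for all $f\in\R[x]_d$, that is, if $\Pi_dp=\Pi_du$. We seek a nonnegative polynomial that matches $\y$ and is close to $u$.

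\subsection{Mean squared error estimation}

The three estimates of \cite{hlm} minimize $\|u-p\|$ over subsets of $\R[x]_d$, so their errors are at least $E_d(u)$. The first is $\Pi_du$. The second, which we call the \emph{relaxed} estimate $\hat u_d$, is subject to the localizing matrix constraint
\begin{equation}\label{relaxed}
\langle p,\sigma\rangle\geq0\qquad\text{for all }\sigma\in\Sigma[x]_d.
\end{equation}
The third is required to have a Putinar certificate on $\Omega$.

\subsection{Localized polynomials}

The following product construction is a polynomial form of Ingham's \cite{ingham}; see also \cite{it}.

\begin{lem}\label{lem-needle}
Let $\omega\geq1$ and let $N\geq1$ be an integer. There are even univariate polynomials $h_{\omega,N}$ and $h_\omega$, of degrees at most $2\omega(1+\log N)$ and $4\omega$, that are at least $1/2$ for $|t|\leq1/(3\omega)$ and satisfy, for $0<t\leq1$,
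\[
|h_{\omega,N}(t)|\leq \frac{j!}{(\omega t)^{j}}\quad(0\leq j\leq N),\qquad |h_\omega(t)|\leq4e^{-\sqrt{\omega t}}.
\]
The polynomial $\psi_\omega$ defined by $\psi_\omega(t^2)=h_\omega(t)^2$ is a square, has degree at most $4\omega$, and is at least $1/4$ on $(-\infty,(3\omega)^{-2}]$.
\end{lem}

\begin{proof}
For $a>0$ let $k$ be the least odd integer $\geq a$, and define an even polynomial $\phi_a$ by
\[
\phi_a(\sin\theta)=\frac{\sin k\theta}{k\sin\theta}=1-\frac2k\sum_{|j|\leq(k-1)/2}\sin^2j\theta.
\]
Its degree is $k-1\leq2a$, and $\phi_a=1$ if $a\leq1$. For $0<t\leq1$ we have $|\phi_a(t)|\leq\min(1,1/(at))$ and $\phi_a(t)\geq1-(k^2-1)t^2/6\geq1-2a^2t^2$. All zeros of $\phi_a$ are real and $\phi_a(0)=1$. Hence, as a polynomial in $t^2$, it is at least $1$ on the negative axis.

Set $h_{\omega,N}:=\prod_{j=1}^N\phi_{\omega/j}$ and $h_\omega:=\prod_{j\geq1}\phi_{\omega/j^2}$. The degree bounds and the lower bounds follow from $\sum j^{-2}<2$ and $\sum_{j\leq N}j^{-1}\leq1+\log N$. Keeping only the first $j$ factors gives the bound on $h_{\omega,N}$, and also $|h_\omega(t)|\leq j!^2(\omega t)^{-j}$. The latter reads $|h_\omega(t)|^{1/2}(\sqrt{\omega t}/2)^j/j!\leq2^{-j}$, and we sum over $j\geq0$.
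\end{proof}

\section{The moment matching approach}\label{sec-match}

\subsection{Density approximation as a minimum norm problem}

Consider the problem
\begin{equation}\label{sdp}
\min\Big\{\|p\|^2\::\:p\in\Sigma[x]_r,\quad\int_\Omega x^\alpha p\,d\lambda=y_\alpha\ \text{ for }|\alpha|\leq d\Big\}.
\end{equation}
This is an SDP with a convex quadratic objective. Its data are $\y$ and the moments of $\lambda$ up to order $\max(4r,2r+d)$. When it is feasible it has a unique solution $u_{d,r}$. A feasible $p$ satisfies $\|p\|^2=\|\Pi_du\|^2+E_d(p)^2$, so $u_{d,r}$ also minimizes $E_d(p)=\|p-\Pi_du\|$.

The next lemma is a variant of the duality estimates used for entropy methods \cite{borwein}.

\begin{lem}\label{lem-compare}
Let $w$ be feasible for \eqref{sdp}, let $q\in\R[x]_d$, and let $b\in L^2(\Omega,\lambda)$ be nonnegative. Then
\[
\|u-u_{d,r}\|\leq2\|u-w\|+\|u-q-b\|+\langle b,w\rangle^{1/2}.
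\]
In particular $\|u-u_{d,r}\|\leq E_d(u)+2\|u-w\|$.
\end{lem}

\begin{proof}
Let $p=u_{d,r}$. Optimality gives $\langle p,w-p\rangle\geq0$. Moreover $\langle q,w-p\rangle=0$ and $\langle b,p\rangle\geq0$. Hence
\[
\|w-p\|^2\leq\langle w,w-p\rangle\leq\|w-q-b\|\,\|w-p\|+\langle b,w\rangle.
\]
Thus $\|w-p\|\leq\|w-q-b\|+\langle b,w\rangle^{1/2}$, and the triangle inequality gives the first claim. For the second take $q=\Pi_du$ and $b=0$.
\end{proof}

\begin{prop}\label{prop-general}
For each $d$, problem \eqref{sdp} is feasible for all large $r$, and
\[
\limsup_{r\to\infty}\|u-u_{d,r}\|\leq E_d(u).
\]
\end{prop}

\begin{proof}
Approximating square roots by polynomials in $L^4$ shows that $\Sigma[x]$ is dense in the nonnegative cone of $L^2$. Suppose that $\Pi_du$ is not interior to the convex cone $\Pi_d\Sigma[x]$. Then some nonzero $f\in\R[x]_d$ satisfies $\langle f,\sigma\rangle\geq0\geq\langle f,u\rangle$ for all $\sigma\in\Sigma[x]$. By density $f\geq0$ almost everywhere, so $f>0$ almost everywhere, a contradiction.

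Hence there is a polytope $\Delta\subset\Sigma[x]$ such that $\Pi_d\Delta$ is a neighborhood of $\Pi_du$. Given $\eps\in(0,1)$, choose $\sigma\in\Sigma[x]$ so close to $u$ that $\|u-\sigma\|\leq\eps$ and $\Pi_d(u+\frac{1-\eps}{\eps}(u-\sigma))=\Pi_d\sigma'$ for some $\sigma'\in\Delta$. Then $w:=(1-\eps)\sigma+\eps\sigma'$ matches $\y$ and $\|u-w\|=O(\eps)$. Lemma \ref{lem-compare} concludes the proof.
\end{proof}

\begin{rem}
All results on $u_{d,r}$ hold, with the same proofs, if $\Sigma[x]_r$ is replaced in \eqref{sdp} by a closed convex cone between $\Sigma[x]_r$ and $\Pos_{2r}$. This covers the Putinar certificates used in \cite{hlm}.
\end{rem}

\subsection{Degree and error bounds on a box}

In the rest of this section $\Omega=[-1,1]^n$, $\lambda$ is the Lebesgue measure, $d\geq2$, and constants depend only on $n$.

Let $r_d$ be the least $r\geq d$ for which \eqref{sdp} is feasible. Let $r_d^+\leq r_d$ be the least $r\geq d$ for which some $p\in\Pos_{2r}$ matches $\y$. We use these two definitions on other sets $\Omega$ as well.

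Let $P_k$ be the Legendre polynomials, with $P_k(1)=1$. The commuting operators $A_i:=-\partial_i(1-x_i^2)\partial_i$ preserve $\R[x]_d$ and satisfy $A_iP_k(x_i)=k(k+1)P_k(x_i)$. The \emph{Markov constant} $m_d$ of $\y$ is the least $m\geq d$ such that
\begin{equation}\label{markov}
|L_\y(A^\beta g)|\leq m^{2|\beta|}L_\y(g)\qquad\text{for all }g\in\Pos_d,\ \beta\in\N^n.
\end{equation}
By iteration, \eqref{markov} holds whenever some measure $\nu$ on $\Omega$ with moments $\y$ satisfies the Markov inequality
\begin{equation}\label{markov1}
\int|A_if|\,d\nu\leq m^2\int|f|\,d\nu\qquad\text{for all }f\in\R[x]_d,\ i=1,\ldots,n.
\end{equation}
Taking $d\nu=u\,d\lambda$ shows that $m_d$ is finite.

We need two lemmas. For $J\subset\{1,\ldots,n\}$ put $g_J:=\prod_{i\in J}(1-x_i^2)$. A polynomial is \emph{of type $D$} if it equals $\sum_J\sigma_Jg_J$, with $\sigma_J\in\Sigma[x]$ and all terms of degree at most $D$. The first lemma removes the factors $g_J$ without changing the moments.

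\begin{lem}\label{lem-sos}
Let $w$ be of type $D\geq d$, and let $k>2D$ be even. There is $\tilde w\in\Sigma[x]$ of degree at most $D+nk$ such that $\Pi_d\tilde w=\Pi_dw$ and $\|\tilde w-w\|\leq C(D/k)^2\|w\|$.
\end{lem}

\begin{proof}
Let $\gamma:=P_k'(1)/2=k(k+1)/4$ and $s_k(t):=1-t^2+P_k(t)/\gamma$. We claim that $s_k>0$ on $\R$. Put $z=1-t^2$. Since $P_k$ is even with all its zeros in $(-1,1)$, we have $P_k(t)=\prod_j(1-c_jz)$ with $c_j>0$ and $\sum_jc_j=\gamma$. If $\gamma z\leq1$, this product is at least $1-\gamma z$. If $\gamma z>1$, then $|t|<1$ and $P_k(t)\geq-1$. In both cases $\gamma s_k(t)=\gamma z+P_k(t)>0$.

Being univariate, $s_k$ is SOS, and so is $\tilde w:=\sum_J\sigma_J\prod_{i\in J}s_k(x_i)$. The difference $\tilde w-w$ is the sum of the terms
\[
\gamma^{-|I|}\,\sigma_J\,g_{J\setminus I}\prod_{i\in I}P_k(x_i),\qquad\emptyset\neq I\subset J.
\]
Each is orthogonal to $\R[x]_d$, because $k>D+d$.

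A univariate $F$ of degree at most $D$ satisfies $\max_{[-1,1]}F^2\leq\frac12(D+1)^2\int_{-1}^1F^2$. So at most half of $\int_{-1}^1 F^2$ comes from the set where $1-t^2<\frac12(D+1)^{-2}$, and $\|F\|\leq CD^2\|(1-t^2)F\|$. Apply this in each variable $x_i$, $i\in I$, and use $0\leq\sigma_Jg_J\leq w$ on $\Omega$. The displayed term then has norm at most $(CD^2/\gamma)^{|I|}\|w\|$.
\end{proof}

For a power series $G=\sum_\beta G_\beta z^\beta$ put $|G|_m:=\sum_\beta|G_\beta|m^{2|\beta|}$. The series of finite norm form a Banach algebra. If $m\geq d+1$, then $G\mapsto G(A)$ is a homomorphism into the operators on $\R[x]_d$, because there $\|A_i\|\leq d(d+1)$.

For $s\in[0,1]$ define $T_s$ on univariate polynomials by $T_sP_k=P_k(1-2s)P_k$. It preserves nonnegativity on $[-1,1]$, by the product formula
\[
P_k(\cos\theta)P_k(\cos\theta')=\frac1\pi\int_0^\pi P_k(\cos\theta\cos\theta'+\sin\theta\sin\theta'\cos\chi)\,d\chi.
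\]

\begin{lem}\label{lem-kernel}
Let $m\geq d+1$ and $\omega\geq2m$. There is an integral operator $K_\omega$ on $\Omega$, with a symmetric polynomial kernel, such that:
\begin{itemize}
\item[(i)] for each finite positive measure $\nu$ on $\Omega$, the polynomial $K_\omega\nu$ is of type $C\omega\log d$, and $\|K_\omega\nu\|\leq C(\omega\log d)^n\nu(\Omega)$;
\item[(ii)] $K_\omega$ is diagonal in the product Legendre basis, with eigenvalues in $[-1,1]$;
\item[(iii)] on $\R[x]_d$ one has $K_\omega=Q_\omega(A)$, where $Q_\omega(0)=1$ and $|Q_\omega-1|_m\leq Cm^2/\omega^2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $h=h_{\omega,d+2}$, and let $\varpi$ be the probability measure on $[0,1]$ with density proportional to $h(\sqrt s)^2$. This density is a polynomial of degree $D\leq C\omega\log d$. The numbers $\kappa_k:=\int P_k(1-2s)\,d\varpi$ lie in $[-1,1]$ and vanish for $k>D$. Put
\[
H(t,t'):=\sum_{k\leq D}(k+\tfrac12)\kappa_kP_k(t)P_k(t'),
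\]
and let $K_\omega$ have kernel $\prod_iH(x_i,x_i')$. This gives (ii).

The polynomial $H(\cdot,1)$ is the density of $1-2s$ under $\varpi$, and $H(\cdot,1-2s)=T_sH(\cdot,1)$. So $H\geq0$ on $[-1,1]^2$. By Luk\'acs' theorem, $H(\cdot,t')=\sigma_0+(1-t^2)\sigma_1$ with SOS $\sigma_0,\sigma_1$ and both terms of degree at most $D+1$. Also $\|H(\cdot,t')\|\leq D+1$. By Carath\'eodory's theorem, $K_\omega\nu$ is $\nu(\Omega)$ times a finite convex combination of products $\prod_iH(x_i,x_i')$. This proves (i).

For (iii) we use the expansion
\[
P_k(1-2s)=\sum_{j=0}^d\frac{(-s)^j}{j!^2}\prod_{l=0}^{j-1}\big(k(k+1)-l(l+1)\big),\qquad k\leq d.
\]
It shows that we can take $Q_\omega(z)=\prod_i\kappa(z_i)$, where
\[
\kappa(z):=\sum_{j=0}^d\frac{(-1)^j\varpi_j}{j!^2}\prod_{l=0}^{j-1}(z-l(l+1)),\qquad\varpi_j:=\int s^j\,d\varpi.
\]
Let $j\leq d$. Use $|h|\leq1$ for $t\leq1/\omega$ and $|h|\leq(j+2)!\,(\omega t)^{-j-2}$ for $t\geq1/\omega$. This gives
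\[
\int_0^1s^jh(\sqrt s)^2ds=2\int_0^1t^{2j+1}h(t)^2dt\leq2(j+2)!^2\omega^{-2j-2}.
\]
For $j=0$ the integral is at least $1/(36\omega^2)$. Hence $\varpi_j\leq72(j+2)!^2\omega^{-2j}$, and
\[
|\kappa-1|_m\leq72\sum_{j\geq1}(j+1)^2(j+2)^2(2m^2/\omega^2)^j\leq Cm^2/\omega^2.
\]
Taking the product over $i$ proves (iii).
\end{proof}

\begin{thm}\label{thm-box}
Let $u\in L^2([-1,1]^n)$ be nonnegative and nonzero, and let $d\geq2$. Then
\begin{equation}\label{degree}
c\,\frac{m_d}{\log d}\leq r_d^+\leq r_d\leq C\,m_d\log d.
\end{equation}
Moreover, with $R:=m_d\log d$, for every $r\geq CR^{1+n/2}$,
\begin{equation}\label{boxerror}
\|u-u_{d,r}\|\leq2E_d(u)+C\,\frac{R^{1+n/2}}{r}\,\|u\|.
\end{equation}
\end{thm}

\begin{proof}
\emph{Lower bound.} Erd\'elyi and Szabados \cite{es} proved that real trigonometric polynomials $F$ and $W$ of degrees $N_1$ and $N_2$ satisfy
\begin{equation}\label{es}
\|F'W\|_1\leq C(N_1+N_2)\log\big(\min(N_1,N_2+1)+1\big)\,\|FW\|_1,
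\end{equation}
where $\|\cdot\|_1$ is the norm of $L^1(-\pi,\pi)$ and $C$ is absolute.

Let $p\in\Pos_{2r}$ match $\y$, with $r\geq d$, and let $f\in\R[x]_d$. Freeze all variables except $x_i=\cos\theta$, and regard $f$ and $p$ as trigonometric polynomials $F$ and $V$. Then $-A_if=F''+F'\cot\theta$, so
\[
2\int_{-1}^1|A_if|\,p\,dx_i\leq\|F''V\sin\theta\|_1+\|(\sin\theta)'F'V\|_1.
\]
Apply \eqref{es} twice to each term. The right side is at most $C(r\log d)^2\|FV\sin\theta\|_1$, and $\|FV\sin\theta\|_1=2\int_{-1}^1|f|\,p\,dx_i$. Integrating over the other variables gives \eqref{markov1} for $d\nu=p\,d\lambda$ and $m=Cr\log d$. Hence $m_d\leq Cr\log d$.

\emph{Upper bound.} Let $m=2m_d$. By Lemma \ref{lem-kernel} there is $\omega_0=Cm$ such that $|Q_\omega-1|_m\leq\frac13(\omega_0/\omega)^2$ for all $\omega\geq\omega_0$. Given $\eps\in(0,1]$, put $\omega:=\omega_0\eps^{-1/2}$ and
\[
G:=Q_{\omega_0}^{-1}\Big(1+\frac{1-\eps}{\eps}(1-Q_\omega)\Big).
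\]
Then $G(0)=1$ and $|G-1|_m\leq\frac32(\frac13+\frac13)=1$. By \eqref{markov}, the functional $f\mapsto L_\y(G(A)f)$ is nonnegative on $\Pos_d$. As $\Omega$ is compact, it is represented by a positive measure $\nu$ on $\Omega$, whose mass is $y_0\leq C\|u\|$. Set
\[
w:=(1-\eps)K_\omega u+\eps K_{\omega_0}\nu.
\]
This polynomial matches $\y$, because $(1-\eps)Q_\omega+\eps GQ_{\omega_0}=1$. By Lemma \ref{lem-kernel} it is of type $D:=CR\eps^{-1/2}\geq d$, and
\[
E_d(w)\leq E_d(u)+C\eps R^n\|u\|,\qquad\|w\|\leq(1+C\eps R^n)\|u\|.
\]
Taking $\eps=1$ and the least admissible $k$ in Lemma \ref{lem-sos} gives $r_d\leq CR$.

\emph{Error bound.} Let $\delta:=R^{1+n/2}/r$ and $\eps:=\delta R^{-n}$, so that $(D/r)^2=C\delta$. If $\delta$ is below a small constant, then $\eps\leq1$ and $D\leq r/(4n)$. Apply Lemma \ref{lem-sos} with an even $k\in(r/(2n),r/n]$. It gives a feasible $\tilde w$ with $E_d(\tilde w)\leq E_d(u)+C\delta\|u\|$. Finally,
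\[
\|u-u_{d,r}\|\leq E_d(u)+E_d(u_{d,r})\leq E_d(u)+E_d(\tilde w).\qedhere
\]
\end{proof}

\begin{rem}
Two consequences do not mention $m_d$. First, $r_d\leq Cr_d^+\log^2d$: asking for an SOS instead of a polynomial nonnegative on the box costs at most a factor $C\log^2d$ in the degree. Second, $r$ can be chosen from the data alone. Find the first feasible order $r_d$ and take $r=r_d^{\,n+2}$. Since $R\leq Cr_d\log^2d$ and $r_d\geq d$, we get
\[
\|u-u_{d,r}\|\leq2E_d(u)+\|u\|/d
\]
for every $u$ and all $d\geq d_0(n)$. In particular these estimates converge to $u$ in $L^2$.
\end{rem}

\begin{ex}
If $u$ lies between two positive constants, the computation after \eqref{es} with $p=1$ gives $m_d=O(d)$, so $r_d=O(d\log d)$.

In contrast, no polynomial bound holds uniformly over indicator functions. Let $n=1$, $d=2j+2$ and $\delta=9^{-j/3}$, and let $u$ be the indicator of $[-1,0]\cup[1-\delta,1]$. For $g=(1-x)^2(1+2x)^{2j}$ we have $L_\y(g)\leq5$, whereas
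\[
L_\y(A_1g)=-g'(0)+\delta(2-\delta)g'(1-\delta)\sim-4/\delta\qquad(j\to\infty).
\]
So $m_d\geq c\,3^{j/3}$, and $r_d^+$ is exponentially large by \eqref{degree}.
\end{ex}

\subsection{The relaxed estimate}

The operators $T_s$ also determine the error of the estimate defined by \eqref{relaxed}, up to a constant. We adapt Wiener's averaging argument for positive Fourier coefficients; see \cite{shapiro}.

\begin{prop}
Every nonnegative $u\in L^2([-1,1]^n)$ satisfies $E_d(u)\leq\|u-\hat u_d\|\leq CE_d(u)$.
\end{prop}

\begin{proof}
Let $\sigma\in\Sigma[x]_d$ have coefficients $\sigma_\alpha$ in the orthonormal Legendre basis. For $s\in[0,1]^n$,
\[
\sum_\alpha\sigma_\alpha^2\prod_iP_{\alpha_i}(1-2s_i)=\langle\sigma,(T_{s_1}\otimes\cdots\otimes T_{s_n})\sigma\rangle\geq0.
\]
Since $P_k(1-2s)\geq1-k(k+1)s$, the left side is at least $2^{-n}\|\sigma\|^2$ when all $s_i\leq1/(12d^2)$. Average each $s_i$ against the probability density on $[0,1]$ proportional to $\psi_{d/(4n)}$, or against the uniform density if $d<4n$. This density has degree at most $d/n$, so only terms with $|\alpha|\leq d$ survive. By Lemma \ref{lem-needle} it gives mass at least $c$ to $[0,1/(12d^2)]$. Hence $\|\sigma\|\leq C\|\Pi_d\sigma\|$.

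Now $\hat u_d$ is the projection of $\Pi_du$ onto the dual cone of $\Pi_d\Sigma[x]_d$ in $\R[x]_d$. Therefore
\[
\|\hat u_d-\Pi_du\|=\sup\{-\langle\Pi_du,\sigma\rangle\::\:\sigma\in\Sigma[x]_d,\ \|\Pi_d\sigma\|\leq1\}.
\]
For such $\sigma$ we have $-\langle\Pi_du,\sigma\rangle\leq\langle u-\Pi_du,\sigma\rangle\leq CE_d(u)$, because $u\geq0$.
\end{proof}

\section{Recovering densities on geometric objects}\label{sec-jump}

Now $\Omega$ is any compact set and $\lambda$ is the Lebesgue measure on it. Let $S\subset\Omega$ be the closure of a nonempty open set with Lipschitz boundary, not necessarily connected. For $0<a<M$ let
\[
\U:=\{u=v\,1_S\::\:v:\R^n\to[a,M]\text{ is $M$-Lipschitz}\}.
\]
Constants may depend on $\Omega$, $S$, $a$ and $M$. Problem \eqref{sdp} uses none of $S$, $a$, $M$. After scaling, we assume that $\Omega$ has diameter at most $1/2$.

We use the following standard properties of Lipschitz domains. For $x\in S$ and $t\leq1$, the set $S\cap B(x,t)$ has volume at least $ct^n$. The points of $S$ within distance $t$ of $\partial S$ have volume at most $Ct$. The divergence theorem and the trace inequality from $W^{1,1}$ to $L^1(\partial S)$ hold. Finally, by the cone property and compactness, $S$ is a finite union of sets
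\begin{equation}\label{cone}
X+\{t_1e_1+\cdots+t_ne_n\::\:0\leq t_j\leq1\},
\end{equation}
each with its own compact set $X$ and basis $(e_j)$ of $\R^n$.

\subsection{Matching the moments in degree $O(d^2)$}

We shall smooth $u$ and then correct its moments. The correction must be bounded pointwise, to preserve nonnegativity, and small in the mean. This leads to the norm
\begin{align*}
\|f\|_*&:=\sup\Big\{\int_Sf\eta\::\:|\eta|\leq1,\ \int_S|\eta|\leq d^{-2}\Big\}\\
&\phantom{:}=\min_{t\geq0}\Big\{td^{-2}+\int_S(|f|-t)_+\Big\}.
\end{align*}
Both expressions equal the integral over $[0,d^{-2}]$ of the decreasing rearrangement of $|f|1_S$; see \cite[Chapter 2]{bs}. For bounded $\rho$, the definition gives
\begin{equation}\label{holder}
\int_S|\rho f|\leq\Big(\sup_S|\rho|+d^2\int_S|\rho|\Big)\|f\|_*.
\end{equation}

\begin{lem}\label{lem-translate}
For $f\in\R[x]_d$ and $z\in\R^n$, the translate $f_z:=f(\cdot+z)$ satisfies $\|f_z\|_*\leq Ce^{Cd\sqrt{|z|}}\|f\|_*$. Moreover
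\[
\sum_i\|\partial_if\|_*+\int_S|f|+\int_{\partial S}|f|\leq Cd^2\|f\|_*.
\]
\end{lem}

\begin{proof}
Let $F$ be univariate of degree at most $d$, and let $I$ be a compact interval of length at least $1$. For $s\in\R$, $t>0$ and $\Gamma:=2e^{2d\sqrt{|s|}}$, we claim that
\[
\vol\{x\in I:|F(x+s)|>\Gamma t\}\leq\Gamma\vol\{x\in I:|F(x)|>t\}.
\]
Let $\ell$ be the last volume. The points with $x+s\in I$ contribute at most $\ell$ to the left side. The other points have measure at most $|s|$, and for them Chebyshev's inequality gives $|F(x+s)|\leq\frac\Gamma2\max_I|F|$. So they contribute only if $\max_I|F|>2t$. In that case Markov's inequality gives $\ell\geq1/(4d^2)$. The left side is thus at most $(1+4d^2|s|)\ell\leq\Gamma\ell$.

A line parallel to $e_j$ meets the set \eqref{cone} in disjoint compact intervals of length at least $|e_j|$. Write $z=\sum_js_je_j$, and apply the claim and Fubini's theorem in each of the $n$ directions in turn. Summing over the sets \eqref{cone} gives
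\[
\vol\{x\in S:|f_z|>\Gamma t\}\leq\Gamma\vol\{x\in S:|f|>t\},
\]
now with $\Gamma=Ce^{Cd\sqrt{|z|}}\geq1$. Integration in $t$ yields $\int_S(|f_z|-\Gamma t)_+\leq\Gamma^2\int_S(|f|-t)_+$. Hence $\|f_z\|_*\leq\Gamma^2\|f\|_*$, which is the first assertion.

Next fix $\eta$ as in the definition of $\|\cdot\|_*$, and a unit vector $e$. The real polynomial $G(s):=\int_Sf_{se}\,\eta$ is bounded by $Ce^{C_0d\sqrt{|s|}}\|f\|_*$ on $\R$. In the closed upper half-plane $\operatorname{Re}\sqrt{-2is}\geq\sqrt{|s|}$. So $G(s)e^{-C_0d\sqrt{-2is}}$ tends to zero at infinity there, and the maximum principle bounds it by $C\|f\|_*$. By symmetry $|G|\leq C\|f\|_*$ on the whole circle $|s|=d^{-2}$, and Cauchy's estimate gives $|G'(0)|\leq Cd^2\|f\|_*$. This bounds $\|\partial_if\|_*$.

The bound on $\int_S|f|$ is \eqref{holder} with $\rho=1$. Finally, apply the trace inequality to $(1-d^2\dist(\cdot,\partial S))_+f$. It bounds $\int_{\partial S}|f|$ by the integral of $C(d^2|f|+|\nabla f|)$ over a subset of $S$ of volume at most $Cd^{-2}$. By \eqref{holder} this is at most $Cd^2\|f\|_*$.
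\end{proof}

The correction is found by duality, as in the construction of positive quadrature rules in \cite{mnw}.

\begin{prop}\label{prop-feasible}
For $u\in\U$, $d\geq1$ and $r\geq Cd^2$, there is $w\in\Sigma[x]_r$ that matches $\y$ and satisfies $\|u-w\|\leq C/d$.
\end{prop}

\begin{proof}
Let $\omega=\gamma d^2$, where $\gamma\geq1$ is chosen below. Until then, constants do not depend on $\gamma$. Integrals in $z$ are over the unit ball. Let $H(z)$ be the multiple of $\psi_\omega(|z|^2)$ with $\int H\,dz=1$. By Lemma \ref{lem-needle}, $H$ is the square of a polynomial of degree at most $4\omega$, and
\[
H(z)\leq C\omega^ne^{-2\sqrt{\omega|z|}}\quad(|z|\leq1),\qquad H(z)\geq c\omega^n\quad(|z|\leq1/(3\omega)).
\]
For $x\in S$ put $\zeta(x):=\int H(z)1_\Omega(x+z)\,dz$, so that $c\leq\zeta\leq1$. Define
\[
K\eta(x'):=\int_SH(x'-x)\frac{\eta(x)}{\zeta(x)}\,dx.
\]
If $\eta\geq0$ and $r\geq4\omega$, then $K\eta\in\Sigma[x]_r$. By Young's inequality $K$ has norm at most $C$ from $L^2(S)$ to $L^2(\Omega)$. Its adjoint satisfies $K^*1=1$, and so on $S$
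\begin{equation}\label{adjoint}
K^*f-f=\int H(z)(1+\rho_z)(f_z-f)\,dz,\qquad\rho_z(x):=\frac{1_\Omega(x+z)}{\zeta(x)}-1.
\end{equation}
If $x\in S$ and $x+z\notin\Omega$, then $\dist(x,\partial S)\leq|z|$. Therefore
\[
\int_S(1-\zeta)\leq C/\omega,\qquad|\rho_z|\leq C,\qquad\int_S|\rho_z|\leq C(|z|+1/\omega).
\]

Let $f\in\R[x]_d$ and write $f_z-f=\int_0^1z\cdot\nabla f_{sz}\,ds$. Each of the three quantities
\[
\|f_z-f\|_*,\qquad\int_S|\rho_z(f_z-f)|,\qquad\Big|\int_Sv\,(f_z-f)\Big|
\]
is at most $Cd^2|z|e^{Cd\sqrt{|z|}}\|f\|_*$. For the first this is Lemma \ref{lem-translate}. The second then follows from \eqref{holder}, after absorbing a factor $1+d^2|z|$ into the exponential. For the third, the divergence theorem gives $|\int_Sv\,\partial_iF|\leq C(\int_S|F|+\int_{\partial S}|F|)$, and we apply Lemma \ref{lem-translate} to $F=f_{sz}$.

For large $\gamma$ we have $e^{Cd\sqrt{|z|}}\leq e^{\sqrt{\omega|z|}}$. Then \eqref{adjoint} yields
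\[
\|K^*f-f\|_*+\Big|\int_Sv\,(K^*f-f)\Big|\leq C\|f\|_*\int\omega^nd^2|z|e^{-\sqrt{\omega|z|}}dz\leq\frac C\gamma\|f\|_*.
\]
Fix $\gamma$ so large that also $C/\gamma\leq\frac12\min(1,a)$. Then $\|f\|_*\leq2\|K^*f\|_*$, and
\[
K^*f\longmapsto\int_Sv\,(f-K^*f)
\]
is a well-defined functional of norm at most $a$ on the space $K^*\R[x]_d$ with norm $\|\cdot\|_*$. The set of functions $\eta$ defining $\|\cdot\|_*$ is convex, symmetric and weak-$*$ compact. By the separation theorem, its image in the dual of this finite-dimensional space is the whole unit ball. So there is $\eta$ with
\[
|\eta|\leq a,\qquad\int_S|\eta|\leq ad^{-2},\qquad\int_S(v+\eta)K^*f=\int_Svf\quad\text{for all }f\in\R[x]_d.
\]
Thus $w:=K(v+\eta)$ is SOS and matches $\y$.

It remains to bound $u-w$. The functions $\eta$ and $v/\zeta-v$ have $L^2(S)$ norm at most $C/d$. Hence $w$ is within $C/d$ of $\int H(z)u(\cdot-z)\,dz$. Since $\|u(\cdot-z)-u\|\leq C|z|^{1/2}$ for $|z|\leq1$, this convolution is within $C\omega^{-1/2}\leq C/d$ of $u$.
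\end{proof}

\subsection{The rate of convergence}

We say that $S$ satisfies the \emph{exterior ball condition off $Z$} if $Z$ is a closed set, possibly empty, with the following two properties.
\begin{itemize}
\item For each $t\in(0,1]$, the set $Z$ is covered by at most $Ct^{2-n}$ balls of radius $t$.
\item For some $\tau_0\in(0,1/4]$, each $x\in\Omega\setminus(S\cup Z)$ lies in an open ball of radius $\tau_0\min(1,\dist(x,Z))$ that is disjoint from $S$.
\end{itemize}
Convex bodies, $C^2$ domains and their finite intersections satisfy it with $Z=\emptyset$. A finite union of convex polytopes satisfies it with $Z$ the union of the pairwise intersections of its distinct facet hyperplanes, cut off by a large ball. Indeed, for $x\in\Omega$ the ball $B(x,c\min(1,\dist(x,Z)))$ then meets at most one of these hyperplanes.

The next lemma shows that a nonnegative function matching $\y$ has very little mass outside $S$.

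\begin{lem}\label{lem-barrier}
Suppose that $S$ satisfies the exterior ball condition off $Z$, and let $d\geq2$. There is $\Psi\in\Pos_d$ with $\Psi\geq1$ on $\Omega\setminus S$ and $\int_S\Psi\leq Cd^{-2}\log d$. If $Z=\emptyset$, the factor $\log d$ can be omitted.
\end{lem}

\begin{proof}
For bounded $d$ take $\Psi=1$. So let $d\geq\max(16,2/\tau_0)$ and $\psi:=\psi_{d/16}$. This polynomial is nonnegative and has degree at most $d/4$. It is at least $1/4$ on $(-\infty,d^{-2}]$, and $\psi(s)\leq16\exp(-\frac12(d^2s)^{1/4})$ on $[0,1]$. If $0\leq g\leq1$ and a measure $\nu$ satisfies $\nu\{g\leq s\}\leq\Lambda s^\kappa$ for all $s>0$, a dyadic decomposition therefore gives
\begin{equation}\label{dyadic}
\int g^j\psi(g)\,d\nu\leq C_{j,\kappa}\,\Lambda\,d^{-2(j+\kappa)},\qquad j\geq0.
\end{equation}
We also use two elementary volume bounds:
\begin{align}
\vol\big(B(e,1)\cap B(x,\sqrt{1+s})\big)&\geq cs^{(n+1)/2}&&\text{if }|x-e|\leq2,\ 0<s\leq1,\label{lens}\\
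\vol\big(B(\xi,\sqrt{1+s})\setminus B(e,2)\big)&\leq Cs^{(n+1)/2}&&\text{if }|\xi-e|\leq1,\ s>0.\label{cap}
\end{align}
For $s\leq1$, the first set contains, and the second is contained in, a cylinder with height of order $s$ and radius of order $\sqrt s$. For $s>1$, \eqref{cap} is trivial.

\emph{One group of balls.} Let $1/d\leq\tau\leq1/8$ and $U\subset B(o,\tau/2)$. Suppose that each ball $B(e,2\tau)$, $e\in U$, meets $\Omega$ and misses $S$. Put
\[
W:=\bigcup_{e\in U}B(e,\tau),\qquad g(x,\xi):=|x-\xi|^2-\tau^2,\qquad\Psi_U(x):=\int_W\psi(g(x,\xi))\,d\xi.
\]
Then $\Psi_U\in\Pos_d$, and $0\leq g\leq1$ on $S\times W$. By \eqref{lens} with $s=(\tau d)^{-2}$,
\[
\Psi_U\geq c\tau^n(\tau d)^{-n-1}\quad\text{on }\bigcup_{e\in U}B(e,2\tau).
\]

We now bound the volume of the pairs $(x,\xi)\in S\times W$ with $g\leq\tau^2s$. For fixed $\xi$, the possible $x$ have volume at most $C\tau^ns^{(n+1)/2}$, by \eqref{cap}. There are none unless $\dist(\xi,U)\geq\tau(1-s)$. For $s<1/2$, the homothety with center $o$ and ratio $1-2s$ maps $B(e,\tau)$ into $B(e,\tau(1-s))$ for each $e\in U$. So the relevant $\xi$ have volume at most $(1-(1-2s)^n)\vol W\leq Cs\tau^n$. The last bound is trivial for $s\geq1/2$.

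The pairs thus have volume at most $C\tau^{2n}s^{(n+3)/2}$, and \eqref{dyadic} gives $\int_S\Psi_U\leq C\tau^{2n}(\tau d)^{-n-3}$. Hence a multiple of $\Psi_U$ is at least $1$ on all the balls $B(e,2\tau)$, $e\in U$, and has integral at most $C\tau^{n-2}d^{-2}$ over $S$.

\emph{Covering the complement.} Let $t\in\{1,\frac12,\frac14,\ldots\}$ satisfy $\tau:=\tau_0t/2\geq1/d$. The points of $\Omega\setminus S$ with $t\leq\min(1,\dist(x,Z))<2t$ lie in balls of radius $2\tau$ that miss $S$. The centers of these balls can be split into at most $C\tau^{2-n}$ groups $U$ as above. Adding the corresponding polynomials contributes at most $Cd^{-2}$ to $\int_S\Psi$. If $Z=\emptyset$, only $t=1$ occurs and we are done.

Otherwise there are at most $C\log d$ values of $t$, and the remaining points lie within $C/d$ of $Z$. Cover them by at most $Cd^{n-2}$ balls $B(e,1/d)$ with $e\in\Omega$. For each ball add $4\psi(|x-e|^2)$. It is at least $1$ on the ball, and its integral over $S$ is at most $Cd^{-n}$ by \eqref{dyadic}.
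\end{proof}

\begin{thm}\label{thm-jump}
For every $u\in\U$, $d\geq2$ and $r\geq Cd^2$, problem \eqref{sdp} is feasible and $\|u-u_{d,r}\|\leq E_d(u)+C/d$. If $S$ satisfies the exterior ball condition off $Z$, then
\[
\|u-u_{d,r}\|\leq\begin{cases}C/d&\text{if }Z=\emptyset,\\ C\sqrt{\log d}/d&\text{in general.}\end{cases}
\]
In both cases, for any choice of $r(d)\geq Cd^2$, the whole sequence $u_{d,r(d)}$ converges to $u$ almost everywhere and almost uniformly.
\end{thm}

\begin{proof}
Take $w$ from Proposition \ref{prop-feasible}. The first assertion follows from Lemma \ref{lem-compare}.

Now take $\Psi$ from Lemma \ref{lem-barrier}. By Jackson's theorem on a cube containing $\Omega$, there is $q_0\in\R[x]_d$ with $|v-q_0|\leq C/d$ on $\Omega$. We apply Lemma \ref{lem-compare} with
\[
q:=q_0-M\Psi,\qquad b:=(M\Psi-v)_+.
\]
We have $q+b=(q_0-v)+(v-M\Psi)_+$. The function $u-(v-M\Psi)_+$ vanishes on $\Omega\setminus S$. On $S$ it equals $\min(v,M\Psi)$, whose square is at most $M^2\Psi$. Since $w\geq0$ matches $\y$, we also have
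\[
\langle b,w\rangle\leq M\langle\Psi,w\rangle=M\langle\Psi,u\rangle\leq M^2\int_S\Psi.
\]
Hence $\|u-u_{d,r}\|\leq C/d+2M(\int_S\Psi)^{1/2}$, which gives the rates.

The squared errors are summable in $d$, so $\sum_d(u-u_{d,r(d)})^2$ is finite almost everywhere. This gives convergence almost everywhere, and Egorov's theorem makes it almost uniform.
\end{proof}

\subsection{Optimality}

\begin{thm}\label{thm-lower}
Suppose that $\partial S$ meets the interior of $\Omega$, and let $d\geq1$.
\begin{itemize}
\item[(i)] Every map $\Phi$ from moment vectors of order $d$ to $L^2(\Omega,\lambda)$ satisfies $\sup_{u\in\U}\|u-\Phi(\y)\|\geq c/d$.
\item[(ii)] For all $u\in\U$ and $D\geq1$ one has $E_D(u)\geq cD^{-1/2}$. So the estimates of \cite{hlm} have error at least $cd^{-1/2}$, and a polynomial with error $O(1/d)$ has degree at least of order $d^2$.
\item[(iii)] If $S$ satisfies the exterior ball condition off some $Z$, then $cd^2\leq r_d^+\leq r_d\leq Cd^2$ for all $u\in\U$.
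\end{itemize}
\end{thm}

\begin{proof}
(i) This is the usual argument for widths. Divide a fixed cube in $S$ into $N=(2d+2)^n\geq2\dim\R[x]_d$ equal cubes, and let $\varphi_j$ be the distance to the complement of the $j$-th cube. Take a vertex $t$ of the polytope
\[
\Big\{t\in[-1,1]^N\::\:\Pi_d\sum_jt_j\varphi_j=0\Big\}.
\]
At least $N/2$ of its coordinates are $\pm1$. So $f:=\sum_jt_j\varphi_j$ is $1$-Lipschitz, $|f|\leq1$, and $\|f\|\geq c/d$. For a small constant $\eps$, the two densities $(\frac{a+M}2\pm\eps f)1_S$ belong to $\U$ and have the same moments. One of them is at distance at least $\eps\|f\|$ from the common estimate.

(ii) Since $\partial S$ is locally a Lipschitz graph, $\Omega$ contains a family of disjoint parallel segments of equal length and positive total volume, each with one open half in $S$ and the other outside. Parametrize such a segment by $[-1,1]$. By Fubini's theorem it suffices to show $\int_{-1}^1(u-p)^2\geq c/D$ for univariate $p$ of degree at most $D$.

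We may assume that this integral is at most $1/D$. Then the trigonometric polynomial $p(\cos\theta)\sin\theta$ is the sum of a function bounded by $M$ and a function of $L^2$ norm at most $CD^{-1/2}$. It is reproduced by a de la Vall\'ee Poussin kernel with $L^1$ norm at most $C$ and $L^2$ norm at most $C\sqrt D$. So it is bounded by $C$, and Bernstein's inequality gives $|p'|\leq CD$ on $[-\frac12,\frac12]$. Thus $|p-p(0)|\leq a/4$ on $[-c/D,c/D]$, and $|u-p|\geq a/4$ on one half of this interval.

(iii) The upper bound is Proposition \ref{prop-feasible}. For the lower bound we may assume that $d$ is large. The closed set $Z$ has zero $(n-1)$-dimensional measure, so some point of $\partial S\setminus Z$ is interior to $\Omega$. Take an interior point of $S$ very close to it, and let $x_0$ be a nearest point of $\partial S$. Then $x_0\notin Z$ is interior to $\Omega$ and lies on the boundary of a ball contained in $S$. Taking a limit of exterior balls shows that $x_0$ also lies on the boundary of a ball that misses $S$.

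Shrink the inner ball to radius $\tau$ and the outer one to a ball $B(e,2\tau)$, keeping $x_0$ on both boundaries. Put $\xi:=(x_0+e)/2$, and take the constant $\tau$ so small that $B(\xi,2\tau)\subset\Omega$. The polynomial $g(x):=|x-\xi|^2-\tau^2$ maps $S$ into $[0,1]$. By \eqref{cap}, the volume of $S\cap\{g\leq s\}$ is at most $Cs^{(n+1)/2}$ for all $s>0$. By \eqref{lens}, it is at least $cs^{(n+1)/2}$ for $s\leq\tau^2$. With $\psi=\psi_{d/16}$, \eqref{dyadic} and the lower bound on $\psi$ give
\[
L_\y(g^2\psi(g))\leq Cd^{-n-5},\qquad L_\y(\psi(g))\geq cd^{-n-1}.
\]
Both polynomials here have degree at most $d$.

Let $p\in\Pos_{2r}$ match $\y$, with $r\geq d$, and put $F:=\psi(g)\,p\in\Pos_{3r}$. Then $\int_\Omega F>0$ and $\int_\Omega g^2F\leq Cd^{-4}\int_\Omega F$. So at least half of the mass of $F$ lies in the shell $\big||x-\xi|-\tau\big|\leq Cd^{-2}$.

On the other hand, the integral $G(t)$ of $F$ over the sphere $|x-\xi|=t$ is a polynomial in $t$ of degree less than $3r+n$, and it is nonnegative on $[0,2\tau]$. Nikolskii's inequality for the trigonometric polynomial $G(\tau+\tau\cos\theta)\sin\theta$ gives
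\[
G(t)\leq Cr\int_0^{2\tau}G\leq Cr\int_\Omega F\qquad\text{for }|t-\tau|\leq\tau/2.
\]
The shell therefore carries at most the fraction $Crd^{-2}$ of the mass of $F$. Hence $r\geq cd^2$.
\end{proof}

\section{Conclusion}

Letting the degree exceed the order of the data gives a polynomial estimate that is nonnegative, reproduces every given moment, and is computed by one SDP. On a box, the required degree is governed by a Markov constant of the moments. For Lipschitz densities that jump to zero across a convex or $C^2$ boundary, this degree is exactly of order $d^2$, and the error improves from $d^{-1/2}$ to the optimal order $d^{-1}$.

We have not determined whether the logarithms in \eqref{degree}, or the factor $\sqrt{\log d}$ for reentrant edges, are necessary. The analysis also assumes exact moments. The polynomials of Lemma \ref{lem-barrier} can be exponentially large outside $S$, so our proofs give no useful tolerance to noise.

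\end{document}
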